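# Ranking with Multiple Oracles under Weak Stochastic Transitivity: Which Graph Promises Break the Quadratic Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact ranking of $N$ items from noisy comparisons by consistent oracles under weak stochastic transitivity (WST). If every adjacent pair has hardness at most $H$, then $\widetilde O(N^2H)$ queries suffice. We ask which promises about the gaps remove this quadratic cost. A promise bounds the hardness of each pair of *ranks* without saying which items hold them. For every promise, we prove a lower bound given by a combinatorial quantity, its isolation cost.

We prove a converse for *graph promises*, which guarantee hardness at most $H$ on a graph $G$ of rank pairs containing all adjacent pairs, and nothing elsewhere. One algorithm, told neither $G$ nor $H$, uses $\widetilde O\big((N^2H)^{7/8}(T^*)^{1/8}\big)$ queries, where $T^*$ is the cost of the best algorithm designed for the promise. For $H$ polynomial in $N$, this characterizes the graph promises that permit a polynomial saving: a polynomially small fraction of the ranks must supply a nearby informative opponent to all but a polynomially small fraction. The exponent $1/8$ cannot be raised above $1/2$, so no algorithm is near-optimal for every promise. Our bounds concern queries, and the algorithm takes exponential time.

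## 1. Introduction

Leaderboards for language models, recommender systems and game ratings are built from pairwise judgments. These judgments come from many sources, or oracles, such as annotators and evaluation tasks. Each judgment is noisy and has a price, and an oracle that separates one pair clearly may be useless on another.

The number of judgments needed depends on the form of transitivity assumed. Under *strong stochastic transitivity* (SST), distant items are at least as easy to compare as adjacent ones, and ranking has near-linear cost. Under *weak stochastic transitivity* (WST), the better item is merely never disfavored, so distant items may be tied. Let $H$ bound the cost of ordering an adjacent pair. Building on Lou et al. (2022), Jin et al. (2025) rank under WST with $\widetilde O(N^2H)$ queries to multiple oracles. They prove a quadratic worst-case lower bound for approximate ranking, and they ask for an instance-dependent lower bound.

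Their hard instances have almost no informative pairs. Real preferences lie somewhere between this extreme and SST. This raises two questions. Which patterns of informative pairs make subquadratic ranking possible? Can an algorithm exploit such a pattern without being told what it is?

We describe a pattern by a *promise*, which bounds the hardness of each pair of ranks. For promises specified by a graph, we answer both questions at the level of polynomial savings. A saving is possible exactly when a small set of *anchors* gives almost every item an informative opponent of nearby rank. Moreover, one algorithm obtains a saving whenever any algorithm can.

It is not evident that anchors should suffice. They are unlabeled and unsorted, and they may be hidden among items that have equally many informative opponents at misleading distances. An anchor may also lie below the item it serves. That item may then lose detectably only to its immediate predecessor, so the anchor cannot help to eliminate it as a candidate for the top.

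Our contributions are as follows.

1. We prove that every promise $\Gamma$ requires $\Omega(L(\Gamma))$ queries, where $L(\Gamma)$ is its isolation cost. The bound holds even for algorithms that know $\Gamma$. This gives an instance-dependent lower bound of the kind requested by Jin et al. (2025).

2. We propose `RMO-Anchor`. Under any graph promise $(G,H)$, it uses $\widetilde O(N^{7/4}L(G)^{1/8}H)$ queries without knowing $G$ or $H$. For $H\le N^{O(1)}$, this determines exactly which graph promises allow $O(N^{2-c}H)$ queries for some $c>0$.

3. We show that not knowing the promise has a polynomial price. Every algorithm loses a factor $\widetilde\Omega(N^{1/2})$ on some graph promise, while `RMO-Anchor` loses at most $\widetilde O(N^{7/8})$ on each.

## 2. Related work

**Active ranking.** Ren et al. (2019) give bounds for exact ranking that are tight under SST and mild additional conditions. Falahatgar et al. (2018) show that under WST even approximate maximum selection needs quadratically many comparisons. The WST guarantees of Lou et al. (2022) and Jin et al. (2025) depend only on adjacent pairs, so they do not improve when other pairs are informative. Saad et al. (2026) use the whole gap matrix for the different task of identifying a Condorcet winner.

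**Heterogeneous oracles.** Saad et al. (2023) show that the cost of comparing two items is governed by the mean squared gap over the oracles. Our comparison routine is a simplified form of theirs.

**Sorting with forbidden comparisons.** In generalized sorting (Huang et al., 2011), the informative pairs of *items* are known. Near-linear algorithms were recently found by Khanna et al. (2026), Daliri and Mackey (2026), and Behnezhad and Ferrante (2026). In our setting, finding the informative pairs is the main cost. Like these works, we use random samples to limit the number of mispredicted edges, and we cover sampled mistakes by a set with a short description. Both steps are forms of Occam's razor (Blumer et al., 1987). Daskalakis et al. (2011) sort a partial order of width $k$ with $\widetilde O(Nk)$ queries, using an oracle that answers every comparable pair. Our merging step does without this property by using the move-to-front rule (Sleator and Tarjan, 1985).

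**Instance optimality.** Chen et al. (2017) study competitive ratios for passive top-$K$ selection under SST. Goswami and Jacob (2024) study instance optimality for bipartite sorting. Our promises allow gaps to be larger than promised, in the spirit of semi-random models (Blum and Spencer, 1995).

Table 1: Sample complexities under WST, when adjacent pairs have hardness at most $H$.

| Result | Sample complexity | Scope |
|---|---|---|
| `RMO-WST` (Jin et al., 2025) | $\widetilde O(N^2H)$ | every instance |
| Lower bound (Jin et al., 2025) | $\widetilde\Omega(N^2H)$ | worst case, approximate ranking |
| `RMO-Anchor` (Theorem 5.1) | $\widetilde O(N^{7/4}L(G)^{1/8}H)$ | every graph promise, unknown to the algorithm |
| Lower bound (Theorem 5.2) | $\Omega(L(\Gamma))$, which is $\Omega(L(G)H)$ for graphs | every promise, known to the algorithm |

## 3. Preliminaries

There are $N\ge2$ items and $M$ oracles. The unknown ranking $\sigma$ gives item $i$ the rank $\sigma(i)$, and $i\succ j$ means $\sigma(i)<\sigma(j)$. A query of the pair $(i,j)$ to oracle $u$ independently returns $i$ with probability $p^u_{i,j}=1-p^u_{j,i}$.

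**Assumption 3.1** (Consistency and WST). If $i\succ j$, then $p^u_{i,j}\ge 1/2$ for every oracle $u$.

Following Jin et al. (2025), the gap and the hardness of a pair are
$$\Delta^u_{i,j}=|p^u_{i,j}-1/2|,\qquad H_{i,j}=\frac{M}{\sum_{u}(\Delta^u_{i,j})^2}\in[4,\infty].$$
A *link* is a pair of items with consecutive ranks. We assume that links have finite hardness, so that $\sigma$ is identifiable. Other pairs may be tied.

**Definition 3.2** (Promise). A promise is a symmetric array $\Gamma_{a,b}\in[4,\infty]$, indexed by distinct ranks and finite when $|a-b|=1$. The class $\mathcal I(\Gamma)$ consists of all instances, with any ranking $\sigma$, such that
$$H_{\sigma^{-1}(a),\sigma^{-1}(b)}\le\Gamma_{a,b}\quad\text{for all }a\ne b.$$
Let $T^*(\Gamma)$ be the least $Q$ such that some algorithm, which may depend on $\Gamma$, makes at most $Q$ queries and returns $\sigma$ with probability at least $9/10$ on every instance in $\mathcal I(\Gamma)$.

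Every instance defines a promise through its own hardness values. A *graph promise* $(G,H)$ is given by a graph $G$ on the ranks that contains all pairs $\{a,a+1\}$. It sets $\Gamma_{a,b}=H$ on the edges of $G$ and $\Gamma_{a,b}=\infty$ elsewhere.

**Definition 3.3** (Isolation cost). A *window* is an interval of at least two ranks. For a window $W$ and a nonempty $B\subseteq W$, let
$$d(B,W)=\max_{a\in W}\sum_{b\in B\setminus\{a\}}\frac1{\Gamma_{a,b}}.$$
The isolation cost is
$$L(\Gamma)=\max\sum_j\frac{|B_j|^2}{d(B_j,W_j)},$$
where the maximum is over disjoint windows $W_j$ and nonempty sets $B_j\subseteq W_j$.

To interpret this, suppose that the items with ranks in $B$ are shuffled. A query on one of them is informative at rate at most $d(B,W)/|B|$, and there are $|B|$ items to place.

For a graph promise, $L(\Gamma)=H\cdot L(G)$. Here $L(G)$ is given by the same formula, with $d(B,W)$ equal to the largest number of neighbors in $B$ of a rank in $W$. We have $N\le L(G)\le N^2$. The first inequality comes from windows of size two, and the second from $d(B,W)\ge1$.

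**Definition 3.4** (Anchor number). Let $\kappa(G)$ be the least integer $\kappa$ for which there is a set of at most $\kappa$ ranks, the anchors, such that all but at most $\kappa$ ranks are joined in $G$ to an anchor at most $\kappa$ positions away.

**Additional notations.** We write $[N]=\{1,\dots,N\}$ and $\lambda=\lceil\log_2N\rceil+1$. The symbols $\widetilde O$ and $\widetilde\Omega$ hide factors polylogarithmic in $N$, $H$ and $1/\delta$.

## 4. Main algorithms

`RMO-Anchor` has two stages. `Narrow` learns anchors and uses them to find links, until the items can be covered by few sorted chains. `Merge` then combines the chains.

### 4.1. Probing and the outer loop

The routine `Probe`$(i,j,h,\eta)$ of Lemma A.1 returns an order for the pair or `unsure`, using $\widetilde O(h)$ queries. Except with probability $\eta$, it never returns the wrong order, and it is conclusive if $H_{i,j}\le h$.

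For each precision $h\in\{4,8,16,\dots\}$, we run it at most once per pair, with $\eta=\delta/(hN^2)$, and store the result. At a fixed precision, we write $i\to j$ and call this an *edge* if the result is $i\succ j$. To *scan* an item is to probe it against every other item.

The directed graph $T$ records all edges found in the current attempt. An item is *known to be above* another if $T$ has a path from the first to the second. Chains and antichains refer to this partial order, and its *width* is the size of a largest antichain. By Dilworth's theorem (Dilworth, 1950), an order of width $k$ can be partitioned into $k$ chains.

**Algorithm 1** `RMO-Anchor`$(N,\delta)$

```
1: for t = 1, 2, ... do
2:   for all powers of two h in [4, 2^t] and R in [1, N] do
3:     repeat ⌈log₂(2/δ)⌉ times
4:       reset T; run Narrow(R) and then Merge(T) at precision h,
           abandoning the attempt after 2^t/h probes (repeats included)
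5:       if Merge finished, return its ranking
```

### 4.2. Reducing the width by learning anchors

Given $R$, set
$$q=R^3,\qquad m=\lceil N/R^4\rceil,\qquad \theta=N/q,\qquad p_0=\min\{1,100m\lambda/\theta\}.$$

A *sketch* is a map $f$ from a set of at most $m$ items to the labels $[4q]$. It is a guess of the anchors and of the windows they occupy. Under $f$, an item $v$ *carries* the labels
$$\max\{f(a):a\to v\}\qquad\text{and}\qquad\min\{f(a):v\to a\},$$
whenever these sets are nonempty. If the guess is right and $v$ has an anchor in its own window, then one of these labels names that window. This is so whichever side the anchor lies on, and whatever other edges $v$ has.

The *load* of a label is the number of items that carry it. We estimate loads from a random set $S$ of scanned items, and call a label *light* if at most $2p_0\theta$ items of $S$ carry it. The *list* $\Lambda(f)$ consists of all pairs of items that carry a common light label.

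We cannot recognize links, so we train sketches on edges that contradict a large antichain. For an antichain $Z$, let $U$ consist of $Z$ and all items known to be above a member of $Z$. An edge $i\to j$ *crosses* $Z$ if $j\in U$ and $i\notin U\setminus Z$. The set $U$ is fixed when $Z$ is chosen. We will show that at least $|Z|-1$ links cross $Z$, while only $\widetilde O(R|Z|)$ edges do.

**Algorithm 2** `Narrow`$(R)$

```
1: put each item in S independently with probability p₀; scan S
2: for w = N/2, N/4, ..., N/R do        (a phase; there is none if R = 1)
3:   probe each pair independently with probability 1/R
4:   g = w/(4λ);  p = min{1, 100mλ/g}
5:   while T has an antichain Z with |Z| > w do              (a round)
6:     repeat 80λ²R times                                    (a step)
7:       probe each pair independently with probability p; let Y be
           the edges so found that cross Z and were not already in T
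8:       scan the endpoints of the edges in Y
9:       choose a sketch f maximizing |Y ∩ Λ(f)|
10:      scan the domain of f, then probe every pair in Λ(f)
```

Line 9 needs no queries, because the labels of a scanned item are known under every sketch.

### 4.3. Merging the chains

`Merge` outputs the items from best to worst. The *head* of a chain is its best remaining item. A head that is beaten during a search is *blocked* until the item that beat it is output.

For each scale $s$ with $2^s\le N$, cut every chain into segments of exactly $2^s$ consecutive items, starting from the bottom and ignoring any remainder at the top. A segment is *intact* if none of its items has been output. The queue $\mathcal Q_s$ holds the highest intact segment of scale $s$ from each chain that has one. It is ordered by most recent *hit* (Line 7 below), with segments never hit placed last.

**Algorithm 3** `Merge`$(T)$

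```
1: partition the items into the least number of chains of T
2: while items remain do
3:   if exactly one head is unblocked, output it
4:   else take two unblocked heads
5:     read all queues from the front in parallel, one item per queue
         at a time, probing each item read against both heads
6:     stop when an item beats one of them (abandon if none does)
7:     block that head; its chain hits the segment being read,
         which moves to the front of its queue
```

## 5. Main theoretical results

All results assume Assumption 3.1 and hold for every number of oracles. The proofs are in Appendix B.

### 5.1. Upper bound of sample complexity

**Theorem 5.1** (Upper bound for graph promises). *For every graph promise $(G,H)$, every instance in $\mathcal I(G,H)$ and every $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 returns $\sigma$ after*
$$\widetilde O\big(N^{7/4}L(G)^{1/8}H\big)$$
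*queries.*

The theorem applies to any instance. Take any $H$ that bounds the hardness of its links, and let $G$ contain the rank pairs of hardness at most $H$. Since $L(G)\le N^2$, the bound is never worse than $\widetilde O(N^2H)$.

### 5.2. Lower bound of sample complexity

**Theorem 5.2** (Instance-dependent lower bound). *There is an absolute constant $c_0>0$ such that $T^*(\Gamma)\ge c_0L(\Gamma)$ for every promise $\Gamma$.*

**Remark 5.3.** Windows of size two give $L(\Gamma)\ge2\sum_a\Gamma_{a,a+1}$, the familiar rate under SST. If only links are promised, each with hardness $H$, then $B=W=[N]$ gives $L(\Gamma)\ge N^2H/2$. One formula thus covers both ends of the range.

### 5.3. Characterization of subquadratic ranking

**Theorem 5.4.** *On every graph promise, with probability at least $1-\delta$, Algorithm 1 returns $\sigma$ after*
$$\widetilde O\big((N^2H)^{7/8}\,T^*(G,H)^{1/8}\big)\tag{5.1}$$
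*queries. Moreover, for any sequence of graph promises $(G_N,H_N)$ with $H_N\le N^{O(1)}$, the following are equivalent. Each statement is to hold for some constant $c>0$, which may differ between them.*

1. *$T^*(G_N,H_N)=O(N^{2-c}H_N)$.*
2. *On every instance in $\mathcal I(G_N,H_N)$, Algorithm 1 with $\delta=1/10$ returns $\sigma$ within $O(N^{2-c}H_N)$ queries with probability at least $9/10$.*
3. *$L(G_N)=O(N^{2-c})$.*
4. *$\kappa(G_N)=O(N^{1-c})$.*

Thus isolated sets are the only obstruction to a polynomial saving, and every graph promise that permits a saving has anchors.

**Remark 5.5.** The equivalence extends to promises $\Gamma$ whose finite entries are within a factor $N^{o(1)}$ of one another. Let $G$ be the graph of finite entries and $H$ the largest of them. Then $\mathcal I(\Gamma)\subseteq\mathcal I(G,H)$ and $L(\Gamma)\ge N^{-o(1)}H\,L(G)$, so the same proof applies.

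### 5.4. The price of not knowing the promise

Let $B\subseteq\{2,\dots,N-1\}$ contain no two consecutive ranks. Let $G_B$ consist of all consecutive pairs and a clique on $[N]\setminus B$.

**Theorem 5.6.** *Let $1000\le k\le N/3$ and $H\ge4$. For every such $B$ of size $k$,*
$$T^*(G_B,H)=\widetilde O\big((N+k^2)H\big).$$
*However, an algorithm that makes at most $Q$ queries and succeeds with probability $9/10$ under all these promises has $Q=\Omega(NkH)$.*

**Remark 5.7.** For $k\ge\sqrt N$, a single algorithm therefore needs $\widetilde\Omega\big((N^2H)^{1/2}(T^*)^{1/2}\big)$ queries. So the exponent $1/8$ in (5.1) cannot be raised above $1/2$, and $k=\lceil\sqrt N\rceil$ gives a competitive ratio of $\widetilde\Omega(\sqrt N)$. Since $T^*\ge c_0NH$, Algorithm 1 has ratio $\widetilde O(N^{7/8})$ on graph promises.

## 6. Conclusion and future work

We gave a lower bound for exact ranking under every promise on the gaps. For graph promises, this bound decides whether the quadratic cost of WST can be reduced by a polynomial factor, and a single algorithm achieves such a reduction whenever one is possible. The best exponent in (5.1) lies between $1/8$ and $1/2$, and determining it is open.

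**Limitations.** The upper and lower bounds are polynomially related but do not match. We do not know whether the isolation cost characterizes promises whose finite entries vary by polynomial factors. Line 9 of Algorithm 2 searches over exponentially many sketches, and we do not know a polynomial-time substitute.

## References

Behnezhad, S. and Ferrante, S. (2026). Optimal generalized sorting in polynomial time. arXiv:2612.27929.

Blum, A. and Spencer, J. (1995). Coloring random and semi-random $k$-colorable graphs. *Journal of Algorithms* **19**.

Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. (1987). Occam's razor. *Information Processing Letters* **24**.

Chen, X., Gopi, S., Mao, J. and Schneider, J. (2017). Competitive analysis of the top-$K$ ranking problem. *SODA*.

Daliri, M. and Mackey, L. (2026). Optimal generalized sorting. arXiv:2612.06291.

Daskalakis, C., Karp, R., Mossel, E., Riesenfeld, S. and Verbin, E. (2011). Sorting and selection in posets. *SIAM Journal on Computing* **40**.

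Dilworth, R. (1950). A decomposition theorem for partially ordered sets. *Annals of Mathematics* **51**.

Falahatgar, M., Jain, A., Orlitsky, A., Pichapati, V. and Ravindrakumar, V. (2018). The limits of maxing, ranking, and preference learning. *ICML*.

Goswami, M. and Jacob, R. (2024). On instance-optimal algorithms for a generalization of nuts and bolts and generalized sorting. *APPROX*.

Huang, Z., Kannan, S. and Khanna, S. (2011). Algorithms for the generalized sorting problem. *FOCS*.

Jin, T., Wu, Y., Gu, Q. and Farnoud, F. (2025). Ranking with multiple oracles: From weak to strong stochastic transitivity. *ICML*.

Khanna, Putterman and Song (2026). Preprint on generalized sorting, as described in Behnezhad and Ferrante (2026).

Lou, H., Jin, T., Wu, Y., Xu, P., Gu, Q. and Farnoud, F. (2022). Active ranking without strong stochastic transitivity. *NeurIPS*.

Ren, W., Liu, J. and Shroff, N. (2019). On sample complexity upper and lower bounds for exact ranking from noisy comparisons. *NeurIPS*.

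Saad, E. M., Thuot, V. and Verzelen, N. (2026). The sampling complexity of Condorcet winner identification in dueling bandits. arXiv:2603.15189.

Saad, E. M., Verzelen, N. and Carpentier, A. (2023). Active ranking of experts based on their performances in many tasks. arXiv:2306.02628.

Sleator, D. and Tarjan, R. (1985). Amortized efficiency of list update and paging rules. *Communications of the ACM* **28**.

## A. Proof of technical lemmas

**Lemma A.1** (Probing a pair). *Let $h\ge4$ be a power of two, $\ell=\log_2(2h)$ and $a=\lceil\ln(3h\ell/\eta)\rceil$. There is a routine that uses at most $16h\ell^2a^2$ queries and, except with probability $\eta$, does not return the wrong order and returns the correct order if $H_{i,j}\le h$.*

*Proof.* For $s=2,\dots,\ell$, draw $2^{1-s}h\ell a$ oracles uniformly with replacement and query each $2^{s+3}a$ times. If some empirical frequency differs from $1/2$ by at least $\epsilon_s=2^{-(s+3)/2}$, return the order it indicates. Otherwise return `unsure`.

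There are at most $h\ell a$ estimates. By Hoeffding's inequality, each has error less than its $\epsilon_s$ except with probability $2e^{-2a}$. When all are accurate, no wrong order is returned.

Suppose that $H_{i,j}\le h$. Oracles with squared gap at most $1/(4h)$ contribute at most $1/(4h)$ to the mean squared gap. Hence, for some $s$, a fraction at least $2^{s-1}/(h\ell)$ of the oracles have squared gap in $(2^{-s-1},2^{-s}]$. One of them is drawn at scale $s$ except with probability $e^{-a}$. Its gap exceeds $2\epsilon_s$, so an accurate estimate produces an answer. The total failure probability is at most $3h\ell e^{-a}\le\eta$. □

**Lemma A.2** (Existence of anchors). *Given at most $n$ disjoint windows and an integer $m\ge1$, one can choose at most $m$ ranks in them so that all but $nL(G)/m$ ranks of these windows are served. A rank is served if it is joined in $G$ to a chosen rank in its own window.*

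*Proof.* Choose greedily. Let $B_j$ be the unserved part of window $W_j$, and suppose that $\beta=\sum_j|B_j|>0$. Let $d$ be the largest $d(B_j,W_j)$ over nonempty $B_j$. By the Cauchy–Schwarz inequality,
$$L(G)\ge\frac1d\sum_j|B_j|^2\ge\frac{\beta^2}{nd}.$$
So some rank serves at least $\beta^2/(nL(G))$ new ranks. Choosing it either makes $\beta$ zero or raises $1/\beta$ by at least $1/(nL(G))$. After $m$ choices, $\beta\le nL(G)/m$. □

**Lemma A.3** (Merging). *If all edges agree with $\sigma$, then Algorithm 3 outputs items in the correct order. If, in addition, every link is an edge and $T$ has width at most $k$, then it finishes within $6kN\lambda^2$ probes.*

*Proof.* The best remaining item is always an unblocked head, which proves the first claim.

If a chain has $t$ remaining items, the binary expansion of $t$ partitions them into segments, each of which is the highest intact segment of its scale. So every remaining item appears in some queue. Of two unblocked heads, at least one is not the best remaining item. Its predecessor remains and beats it, so every search succeeds.

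A search that ends in the $r$-th segment of $\mathcal Q_s$ costs at most $2\lambda r2^s$ probes. There are at most $n_s=N/2^s$ segments of scale $s$, and at most $\lambda$ scales. It therefore suffices to show that the positions $r$ of all hits at scale $s$ sum to at most $3kn_s$. First hits on segments contribute at most $kn_s$.

Let $\tau(A)$ be the rank of the best item of segment $A$. The blocking rule gives the following property.

($\ast$) After a chain hits $A$, it makes no further hit while any segment $A'$ with $\tau(A')\le\tau(A)$ is intact.

Consider a repeated hit on $A$, made by chain $C$ at position $r$. We charge one unit for each segment $A'$ in the first $r$ positions.

- If $\tau(A')\le\tau(A)$, charge $(C,A')$. By ($\ast$), each pair is charged at most once in this way.
- If $\tau(A')>\tau(A)$, charge $(C',A)$, where $C'$ made the latest hit on $A'$. That hit came after the previous hit on $A$, because $A'$ is ahead of $A$. By ($\ast$), it is the last hit that $C'$ makes while $A$ is intact. The charge is made only by the next hit on $A$, so each pair is charged at most once in this way too.

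There are at most $kn_s$ pairs of a chain and a segment, so repeated hits contribute at most $2kn_s$. □

**Lemma A.4** (Hidden assignment). *Let $1000\le k\le n$, and let $\pi$ be a uniformly random injection from a set $F$ of size $k$ into $n$ slots. Suppose that each query involves at most two elements of $F$ and returns $\pm1$ with mean $2\beta$, where $\beta$ is determined by the query and the slots of the involved elements. Suppose also that, for every query and every involved element $v$, the sum of $\beta^2$ over the possible slots of $v$ is at most $d$, whatever the slot of the other involved element. Then an algorithm making at most $Q\le kn/(4000d)$ queries outputs $\pi$ with probability less than $1/2$.*

*Proof.* We may assume that the algorithm is deterministic and makes exactly $Q$ queries. We add a process, unseen by the algorithm, that *exposes* elements of $F$.

A query is *fresh* if it involves an unexposed element. A fresh query *fires* with probability $\rho=\min\{1,8\beta^2\}$, independently of its answer, and firing exposes the elements it involves. After the algorithm outputs $\widehat\pi$, we add one step for each $v\in F$. This step fires and exposes $v$ if $v$ is unexposed and $\widehat\pi(v)=\pi(v)$.

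Let $r=\lfloor k/5\rfloor\ge k/6$, and let $\mathcal E$ be the event that at least $r$ steps fire. If $\widehat\pi=\pi$, all $k$ elements become exposed, so $\mathcal E$ occurs. From now on, stop the process at the $r$-th firing.

*Change of measure.* Let $\mathbb P_0$ be the law under which fresh queries are answered by fair coins and everything else is unchanged. Let $D$ be the likelihood ratio of the true law to $\mathbb P_0$, and let $J$ count the firings. A fresh query with answer $y$ multiplies $D$ by $1+2\beta y$. Under $\mathbb P_0$, given $\pi$ and the past, it therefore multiplies $D^22^{-J}$ in expectation by
$$(1+4\beta^2)(1-\rho/2)\le1.$$
Other steps do not increase $D^22^{-J}$. Hence $\mathbb E_0[D^22^{-J}]\le1$, and the Cauchy–Schwarz inequality gives
$$\mathbb P(\mathcal E)=\mathbb E_0[D\mathbf 1_{\mathcal E}]\le\big(2^r\,\mathbb P_0(\mathcal E)\big)^{1/2}.$$

*Counting firing times.* Fix times $t_1<\dots<t_r$, and modify $\mathbb P_0$ by forbidding firings at all other times. Couple the two processes with the same randomness. If the firings of the original occur exactly at these times, then all $r$ designated steps fire in the modified process.

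In the modified process, condition on a history in which all designated steps so far have fired, including the slots of the exposed elements. The likelihood of this history depends on $\pi$ only through those slots. The unexposed elements are therefore uniformly injected into the unused slots. Given also the slot of one more element, an unexposed element is uniform on at least $n-2r\ge n/2$ slots.

Consequently, a designated step $t$ fires with conditional probability at most $a_t$, where $a_t=16d/n$ for a query and $a_t=2/n$ for a final step. We have $\sum_ta_t\le k/250+2\le0.006k$. Summing over the choices of times gives
$$\mathbb P_0(\mathcal E)\le\frac{(\sum_ta_t)^r}{r!}\le\Big(\frac{0.006\,e\,k}{r}\Big)^r\le8^{-r}.$$
Thus $\mathbb P(\mathcal E)\le2^{-r}<1/2$. □

## B. Proofs of theorems

### B.1. Proof of Theorem 5.1

Regard all stored probe results as drawn in advance. By Lemma A.1 and a union bound over pairs and precisions, all meet their guarantees except with probability $\delta/4$. Fix such results. By Lemma A.3, any ranking returned by Algorithm 1 is correct.

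Let $h$ be the power of two in $[H,2H)$. At this precision, every pair of items whose ranks are joined in $G$ is an edge. Write $L=L(G)$. Let $R$ be the largest power of two satisfying
$$40\lambda R^8L\le N^2,\tag{B.1}$$
or $R=1$ if no $R\ge1$ does. In both cases,
$$N^2/R=O(\lambda^{1/8}N^{7/4}L^{1/8}).$$

We claim that an attempt with these $h$ and $R$ finishes within $O(\lambda^5N^2/R)$ probes with probability at least $1/2$. The theorem follows from this claim. Once $2^t/h$ exceeds that bound, all repetitions fail with probability at most $\delta/2$, and the stages up to $t$ use $2^t\,\mathrm{poly}(t,\lambda,\log(1/\delta))$ queries in total.

For $R=1$, the claim follows from Lemma A.3. So assume (B.1). As $L\ge N$, we have $40\lambda R^8\le N$. In particular, $w\ge40$ in every phase, and the number of sketches is at most
$$(4qN+1)^m\le N^{2m}\le e^{2m\lambda}.$$

We use two Chernoff bounds for a binomial variable. If its mean is at most $\mu$, it is at least $2\mu$ with probability at most $e^{-\mu/3}$. If its mean is at least $\mu$, it is at most $\mu/2$ with probability at most $e^{-\mu/8}$. When a sampling probability below equals one, the stated conclusion holds deterministically.

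**Part 1: all lists are small.** Take a union bound over sketches and labels. Except with probability $Ne^{2m\lambda}e^{-33m\lambda}$, every label of load at most $\theta$ is light, and every light label has load at most $4\theta$. The loads of a sketch sum to at most $2N$. Hence, for every $f$,
$$|\Lambda(f)|\le\tfrac12\cdot4\theta\cdot2N=4N^2/R^3.\tag{B.2}$$

**Part 2: a few sketches list almost all links.** For the analysis only, we construct at most $\lambda$ *good* sketches, one for each level of a recursive halving of $[N]$. Initially, $[N]$ is the only active window.

Suppose that a level has at most $4q$ active windows, numbered from best to worst. Choose at most $m$ anchors in them by Lemma A.2. The good sketch of this level maps the item at each anchor rank to the number of its window.

A served item $v$ in window $j$ carries label $j$. Indeed, suppose that its anchor beats it. Every anchor that beats $v$ is ranked above $v$ and so has label at most $j$. The maximum of these labels is therefore $j$. The case in which $v$ beats its anchor is symmetric.

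Split each active window whose label has load greater than $\theta$ into halves. There are fewer than $2N/\theta=2q$ such windows. The halves with at least two ranks are the active windows of the next level. This process has at most $\lambda$ levels.

Every link is either separated by a split or contained in an active window that is not split. In the latter case, the label of that window is light, so the link is listed unless one of its items is unserved. Each level has at most $4qL/m$ unserved items. Using $m\le N\le L$ and (B.1), the number of links listed by no good sketch is at most
$$\lambda\Big(2q+\frac{8qL}{m}\Big)\le\frac{10\lambda R^7L}{N}\le\frac N{4R}.\tag{B.3}$$

**Part 3: many links cross $Z$, but few edges do.** Every item of $U$, except possibly the best item overall, has a predecessor, and these predecessors are distinct. At most $|U|-|Z|$ of them lie in $U\setminus Z$. So at least $|Z|-1\ge3w/4$ links cross $Z$.

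When $Z$ is chosen, no edge of $T$ crosses it. For if $i\to j$ is in $T$ and $j\in U$, then $i$ is known to be above a member of $Z$. As $Z$ is an antichain, this puts $i$ in $U\setminus Z$.

At the start of a phase, the width is at most $2w$. Fix a partition into at most $2w$ chains before Line 3. In each round of this phase, both $U$ and $U\setminus Z$ meet every chain in an initial segment. So the pair $(U,U\setminus Z)$ belongs to a fixed family of size at most $(N+1)^{4w}\le e^{4w\lambda}$.

If a member of this family has more than $5w\lambda R$ crossing edges, Line 3 misses them all with probability at most $e^{-5w\lambda}$. Therefore, except with probability $e^{-w\lambda}$, the number of crossing edges in every round of the phase is at most
$$5w\lambda R=20\lambda^2Rg.\tag{B.4}$$

**Part 4: every round finds many links.** Let $X$ be the set of crossing edges not in $T$ at the start of a step. The set $Y$ contains each element of $X$ independently with probability $p$.

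Suppose that some good sketch lists at least $g$ edges of $X$. Then it lists more than $pg/2$ edges of $Y$, except with probability $e^{-pg/8}$. Every sketch that lists fewer than $g/4$ edges of $X$ lists fewer than $pg/2$ edges of $Y$, except with total probability $e^{2m\lambda}e^{-pg/12}$. When $p<1$, we have $pg=100m\lambda$, so these probabilities sum to at most $2N^{-6}$. Outside these events, the sketch chosen in Line 9 lists at least $g/4$ edges of $X$, and Line 10 finds them.

By (B.4), $80\lambda^2R$ such steps would exhaust $X$. Since $X$ only shrinks during a round, at the end of the round each good sketch lists fewer than $g$ unfound crossing edges.

Now count the crossing links. There are at least $3w/4$ of them. By (B.3), at most $w/4$ are listed by no good sketch. At most $\lambda g=w/4$ are listed but remain unfound. So the round finds at least $w/4$ new links. A phase therefore has at most $4N/w$ rounds. In total there are at most $8R$ rounds and $640\lambda^2R^2$ steps.

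**Part 5: the cost.** Since $\lambda R\le N/40$, the failure probabilities in Parts 1, 3 and 4 sum to less than $1/4$. We count probes up to the first failure.

Lines 1 and 3 use $O(\lambda N^2/R)$ probes in expectation altogether. We have $p\le400m\lambda^2R/N$, and (B.4) gives $p|X|\le2000m\lambda^3R$. Together with (B.2) and $m\le2N/R^4$, these bound the conditional expected cost of a step by
$$pN^2+2Np|X|+mN+4N^2/R^3=O(\lambda^3N^2/R^3).$$
The expected total is thus $O(\lambda^5N^2/R)$.

By Markov's inequality, with probability at least $1/2$ there is no failure and `Narrow` stops within four times this bound. The width is then at most $N/R$. By Lemma A.3, `Merge` needs at most $6\lambda^2N^2/R$ further probes. This proves the claim. □

### B.2. Proof of Theorem 5.2

Fix windows $W_j$ and sets $B_j$ attaining $L(\Gamma)$, and let $d_j=d(B_j,W_j)$. We use identical oracles, so that a pair with gap $\Delta$ has hardness $\Delta^{-2}$. Start with item $a$ at rank $a$, and randomize the windows independently.

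- If $|B_j|\ge1000$, permute the items of $B_j$ uniformly among the ranks $B_j$. Give the gap $\Gamma_{a,b}^{-1/2}$ to each pair of ranks $a,b\in W_j$ with at least one member in $B_j$.
- Otherwise, choose consecutive ranks $b\in B_j$ and $b'\in W_j$, and swap their items with probability $1/2$. Give this pair the gap $\Gamma_{b,b'}^{-1/2}$.

All other pairs have gap $1/2$. Every resulting instance lies in $\mathcal I(\Gamma)$. The law of an answer depends on the permutation in $W_j$ only if both queried items belong to $W_j$.

Take an algorithm attaining $T^*(\Gamma)$, and let $Q_j$ be its expected number of queries inside $W_j$. Then $\sum_jQ_j\le T^*(\Gamma)$. Simulate all other queries, and stop the algorithm if it requests more than $10Q_j$ queries inside $W_j$. By Markov's inequality, this recovers the permutation in $W_j$ with probability at least $4/5$.

If $|B_j|\ge1000$, Lemma A.4 applies with $k=n=|B_j|$ and $d=d_j$. It gives
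$$10Q_j>\frac{|B_j|^2}{4000\,d_j}.$$

Otherwise, only the swapped pair is informative, and its gap satisfies $\Delta^2\le d_j$. One answer has Kullback–Leibler divergence at most $4\Delta^2$ from a fair coin. By Pinsker's inequality, each of the two transcript laws is within total variation distance $(20Q_jd_j)^{1/2}$ of the law in which this pair is tied. Hence
$$4/5\le1/2+(20Q_jd_j)^{1/2}.$$
As $|B_j|<1000$, we again get $Q_j=\Omega(|B_j|^2/d_j)$. Summing over $j$ proves the theorem. □

### B.3. Proof of Theorem 5.4

The bound of Theorem 5.1 equals $\widetilde O\big((N^2H)^{7/8}(H\,L(G))^{1/8}\big)$, so Theorem 5.2 gives (5.1).

Statement 1 implies statement 3 by Theorem 5.2. Statement 3 implies statement 2 by Theorem 5.1. Statement 2 implies statement 1 by stopping the algorithm at its budget. The equivalence of statements 3 and 4 follows from
$$L(G)\le4N\kappa(G)\qquad\text{and}\qquad\kappa(G)\le2\big\lceil(NL(G))^{1/3}\big\rceil.$$

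For the first inequality, write $\kappa=\kappa(G)$ and take $B\subseteq W$ with $d=d(B,W)\ge1$. At most $\kappa$ ranks of $B$ have no nearby anchor. At most $2\kappa$ have their nearby anchor outside $W$, and at most $\kappa d$ have it inside $W$. So $|B|\le4\kappa d$, which gives $|B|^2/d\le4\kappa|B|$. Now sum over disjoint windows.

For the second, let $t=\lceil(NL(G))^{1/3}\rceil$, so that $2\le t\le N$. Partition $[N]$ into at most $N/t$ windows with lengths between $t$ and $2t$. Lemma A.2 with $t$ anchors leaves at most $NL(G)/t^2\le t$ ranks unserved. Hence $\kappa(G)\le2t$. □

### B.4. Proof of Theorem 5.6

**Unknown $B$.** Use identical oracles. Place $N-k$ items in a fixed order, with gap $1/2$ between any two. Insert the other $k$ items by a uniformly random injection into the $n=N-k-1$ spaces between consecutive fixed items. Give each inserted item the gap $H^{-1/2}$ against its two neighbors and gap zero against all other items.

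Every outcome lies in $\mathcal I(G_B,H)$ for some admissible $B$. Lemma A.4 applies with $d=2/H$ and $n\ge N/2$, and gives $Q>kNH/16000$.

**Known $B$.** Call an item *special* if its rank is in $B$. Use stored probes of precision $h\in[H,2H)$ with $\eta=1/(10N^2)$. With probability at least $9/10$ all meet their guarantees, and then every `unsure` answer involves a special item. The algorithm has three stages.

1. Build a chain by binary insertion. On an `unsure` answer, set both items aside, removing from the chain the one that was in it. At most $2k$ items are set aside.

2. Locate each set-aside item $z$ in the chain. While its interval of uncertainty has more than $3(k+1)$ items, probe $z$ against the middle $k+1$. If all answers are `unsure`, then $z$ is special, so *mark* it and end its search. Otherwise the interval shrinks by a constant factor. Finally, probe each unmarked $z$ against its remaining interval and all other set-aside items.

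   Two consecutive unmarked items either form a link or surround a single special item. In both cases their ranks are joined in $G_B$. Their order is therefore known from the chain, from the search, or from a direct probe. So the unmarked items are sorted.

3. Process the ranks $b\in B$ in increasing order. By induction, the first $b-1$ entries of the sorted list have their true ranks. Probe every marked item not yet inserted against entries $b-1$ and $b$, and insert it if it lies between them. If the item of rank $b$ is marked, these entries are its two neighbors, so it is found. Otherwise they are adjacent, and nothing is inserted.

The three stages use $O((N+k^2)\log N)$ probes, which is $\widetilde O((N+k^2)H)$ queries. □
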